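# Sharing the Cost of Choices in Decision Tree Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Top-$k$ algorithm of Blanc, Lange, Pabbaraju, Sullivan, Tan, and Tiwari improves on greedy decision tree learning by trying $k$ splits at each node, at an extra cost of $k^h$ for depth $h$. We determine how much of this cost is necessary when the features are uniformly distributed. The answer is governed by noise stability.

We give an algorithm, Share, in which all candidate splits use the same few recursive calls. In time $\mathrm{poly}(d)\cdot(1/\eta\varepsilon)^{O(h)}$ it finds a depth-$h$ tree whose accuracy is within $\varepsilon$ of what any depth-$h$ tree achieves under feature noise of rate $\eta$. It uses queries in general, and random examples for monotone distributions. For size-$s$ trees of total influence $I\ge2$, this improves the best known running time for proper agnostic learning at constant error from $s^{O(\log\log s)}$ to $s^{O(\log I)}$.

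We then prove a matching lower bound. Under randomized Gap-ETH, time $(1/\eta)^{\Omega(h)}$ is necessary at constant error, for all $\eta$ from a small constant down to $1/h$. In particular, the complexity of strictly proper agnostic learning of decision trees at constant error is $s^{\Theta(\log\log s)}$.

## 1 Introduction

Greedy algorithms for learning decision trees are fast but can be far from optimal, while exhaustive search is accurate but slow. Top-$k$ [BLP+23] lies between the two. It recursively builds a tree under each of the $k$ highest-scoring features and keeps the best, making about $(2k)^h$ recursive calls.

A guarantee of near-optimal accuracy requires a large $k$. For monotone distributions with uniform features, the pruning lemma of Blanc, Lange, Qiao, and Tan [BLQT21] implies that $k=O(h^2/\varepsilon^2)$ suffices. The monotone hierarchy theorem of [BLP+23] shows that $k=\tilde\Omega(h^2)$ is necessary for impurity-based scores. The guarantee therefore costs $h^{\Theta(h)}$, or $s^{\Theta(\log\log s)}$ in terms of the size $s=2^h$. No faster algorithm was known, even with queries.

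The hierarchy theorem shows that many splits must be considered. It does not show that each needs its own recursive calls. This leads to our question:

> *Can an algorithm obtain the accuracy of many choices without paying for each of them, and what is the lowest possible price?*

### 1.1 Our contributions

Throughout, $\mathcal D$ is a distribution over $\{0,1\}^d\times\{\pm1\}$ with a uniform marginal on the features, and $f(x)=\mathbb E[y\mid x]$. A *query* at $x$ returns a fresh label with mean $f(x)$. The distribution is *monotone* if $f$ is. The size of a tree is its number of leaves.

**Definition 1 (Accuracy under noise).** Let $\tilde x$ be obtained from $x$ by rerandomizing each feature independently with probability $\eta$. We write
$$\mathrm{acc}(T)=\Pr[T(x)=y],\qquad \mathrm{acc}_\eta(T)=\Pr[T(\tilde x)=y],\qquad \mathrm{NS}_\eta(T)=\Pr[T(x)\ne T(\tilde x)].$$

#### 1.1.1 Share: one set of recursive calls for all choices

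Let $\mathcal R_\delta$ be the random restriction that fixes each feature independently with probability $\delta$, to a uniformly random value. A tree built for such a restriction can be tried below any of the splits that the restriction happens to contain. A few random restrictions therefore serve all the candidate splits at once. Figure 1 applies this idea $t$ levels at a time.

> **Share$(g,m)$**, with parameters $t,\delta,b$
>
> **Given:** Queries to a $[-1,1]$-valued function $g$, and a depth budget $m\le h$.
>
> **Output:** For each $s\le 2^h$, a tree $A_s$ of depth at most $m$ and size at most $s$.
>
> 1. Let $\mathcal P$ consist of the two constant trees, and let $t'=\min(t,m)$.
> 2. If $m>0$, draw $\omega_1,\dots,\omega_b\sim\mathcal R_\delta$. For each $a\in[b]$, add the outputs of Share$(g_{\omega_a},m-t')$ to $\mathcal P$. Here $g_\omega$ is a function of the features that $\omega$ leaves free.
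> 3. A *candidate* is a tree of depth at most $t'$ with each leaf replaced by a member of $\mathcal P$. Draw fresh random examples of $g$. Let $A_s$ be the candidate of size at most $s$ that fits them best.

**Figure 1:** The Share algorithm. The number $b$ of recursive calls will not depend on the number of candidate splits.

#### 1.1.2 Upper bounds on the cost of choices

**Theorem 1 (Near-optimal trees by sharing).** There is an algorithm that, given $h,s\in\mathbb N$, $\eta,\varepsilon\in(0,\frac12]$, and queries to $\mathcal D$, runs in time
$$\mathrm{poly}(d)\cdot(1/\eta\varepsilon)^{O(h)}.$$
It returns a tree $\hat T$ of depth at most $h$ and size at most $s$. With probability at least $0.9$, every tree $T$ within the same bounds satisfies $\mathrm{acc}(\hat T)\ge \mathrm{acc}_\eta(T)-\varepsilon$.

**Theorem 2 (Random examples).** If $\mathcal D$ is monotone, Theorem 1 holds with random examples in place of queries. For arbitrary $\mathcal D$, it holds with random examples if $\mathrm{poly}(d)$ is replaced by $d^{O(\log(1/\varepsilon)/\eta)}$.

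These theorems give guarantees for ordinary accuracy whenever either the tree or the data is stable.

**Corollary 1.** With queries, or with random examples if $\mathcal D$ is monotone:

1. For $I\ge1$, a size-$s$ tree whose accuracy is within $\varepsilon$ of the best size-$s$ tree of total influence at most $I$ can be found in time $\mathrm{poly}(d)\cdot(s/\varepsilon)^{O(\log(I/\varepsilon))}$.
2. If the labels are given by a halfspace, an $\varepsilon$-optimal depth-$h$ tree can be found in time $\mathrm{poly}(d)\cdot(1/\varepsilon)^{O(h)}$.
3. If the labels are arbitrary but the features are observed through noise of rate $\eta_0$, an $\varepsilon$-optimal depth-$h$ tree can be found in time $\mathrm{poly}(d)\cdot(1/\eta_0\varepsilon)^{O(h)}$.

Every size-$s$ tree has total influence at most $\log s$. Item 1 therefore recovers the bound of [BLQT21], and it improves the order of the exponent whenever $I/\varepsilon=(\log s)^{o(1)}$. For constant $I$, $\eta_0$, and $\varepsilon$, all three items take time polynomial in $d$ and the size budget.

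#### 1.1.3 A matching lower bound

Randomized Gap-ETH [Din16, MR17] asserts that, for some constants $c_0,\gamma_0>0$, no randomized algorithm running in time $2^{c_0m}$ distinguishes satisfiable 3-CNFs with $m$ clauses from those in which every assignment violates at least $\gamma_0m$ clauses.

**Theorem 3 (The cost is optimal).** Assume randomized Gap-ETH. There is a constant $c>0$ such that for every $\varepsilon>0$ there is an $\eta^*>0$ with the following property. Let $\eta=\eta(h)$ be efficiently computable and nonincreasing, with $1/h\le\eta(h)\le\eta^*$ and $\eta(h+1)\ge\eta(h)/2$ for large $h$.

Given a $\mathrm{poly}(h)$-size circuit for a Boolean function $f$ with $\mathrm{NS}_\eta(f)\le\varepsilon$, no randomized algorithm running in time $(1/\eta)^{ch}$ distinguishes between these cases:

- some tree of depth $h$ has accuracy at least $1-\varepsilon$;
- every tree of size at most $2^h$ has accuracy at most $\frac12+\varepsilon$.

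In the first case the good tree has $\mathrm{acc}_\eta\ge1-2\varepsilon$. So the exponent in Theorem 1 is optimal up to a constant factor for each fixed $\varepsilon\le0.1$.

The case $\eta=1/h$ has two further consequences. First, the $s^{O(\log\log s)}$ algorithm of [BLQT21] is optimal for strictly proper agnostic learning, already at constant error. Second, no efficient scoring function removes the need for many choices. For every scoring function computable in time $2^{O(h)}$, Top-$k$ needs $k=h^{\Omega(1)}$ to beat accuracy $\frac12+\varepsilon$ on all targets whose optimal tree has accuracy $1-\varepsilon$.

## 2 Related work

**Guarantees for top-down algorithms.** Greedy algorithms have been analyzed for monotone targets [BLT20], with a splitting criterion based on noise stability [BGLT20], and on product spaces [MGBH26]. These guarantees allow a tree much larger than the optimal one. Ours keep the depth and size budgets exactly.

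**The work of [BLQT21].** That paper improved the $d^{O(\log s)}$ algorithms of [EH89, MR02] to $\mathrm{poly}(d)\cdot(s/\varepsilon)^{O(\log((\log s)/\varepsilon))}$. It smooths the target and branches on every influential feature. We borrow the smoothing and replace the branching. Its authors later asked whether adaptive greediness or better splitting criteria could give polynomial time [BLQT22]. They posed this for targets that are exactly trees. Our results determine the answer for the strictly proper agnostic problem that their algorithm solves.

**Hardness of proper learning.** The lower bounds of [KST23a, Bsh23, KST23b, KST24] use specially constructed, non-uniform feature distributions. Theorem 3 uses the uniform distribution. Like [KST23b], we relate decision trees to vertex covers.

**Techniques.** The random restrictions in Share are in the spirit of color coding [AYZ95], random separation [CCC06], and sparse sampling [KMN02]. Lemma 2 adapts the hypercontractive argument of Friedgut [Fri98]. The lower bound uses the graph of [FGL+96], assignment testers [BGH+06, DR06, Din07], and the idea of a proof of work [DN92].

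## 3 The Share algorithm

### 3.1 Background and notation

We use standard Fourier analysis [OD14]. Write $\langle g,T\rangle=\mathbb E[gT]$, so that $\mathrm{acc}(T)=\frac12+\frac12\langle f,T\rangle$. Let $D_ig(x)=\frac12(g(x^{i\to1})-g(x^{i\to0}))$. The total influence of $g$ is
$$\mathrm{Inf}(g)=\sum_i\mathbb E(D_ig)^2=\sum_A|A|\,\hat g(A)^2 .$$
Fixing a feature to a random value does not increase total influence in expectation. The same therefore holds for a random restriction, and for a random leaf of a tree.

The operator $N_\eta g(x)=\mathbb E\,g(\tilde x)$ multiplies $\hat g(A)$ by $(1-\eta)^{|A|}$. Hence $\mathrm{acc}_\eta(T)=\frac12+\frac12\langle N_\eta f,T\rangle$ and $\mathrm{Inf}(N_\eta f)\le1/\eta$.

We write $\mathrm{opt}_{m,s}(g)$ for the maximum of $\langle g,T\rangle$ over trees of depth at most $m$ and size at most $s$.

### 3.2 Basic properties of Share

**Running time.** Suppose $g$ has $n$ features. The logarithm of the number of candidates is $O(2^t\log(n+b2^h))$. By Hoeffding's inequality, $\mathrm{poly}(n,b,2^h,1/\beta)$ examples ensure that each $A_s$ has, in expectation, correlation within $\beta$ of the best candidate of size at most $s$. We use this many.

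Step 3 is a dynamic program. Its states are pairs consisting of a restriction of at most $t$ features and a size budget. For $n\ge t$ and $b\ge2$, the total time is therefore
$$b^{\lceil h/t\rceil}\cdot(2en/t)^t\cdot\mathrm{poly}(n,b,2^h,1/\beta).\tag{1}$$
If $n<t$, the middle factor is replaced by $3^t$.

**Accuracy.** The next lemma shows that the shared calls lose little.

**Lemma 1 (Sharing succeeds).** If $b\ge(2/\delta)^t\ln(1/\beta)$, the outputs of Share$(g,m)$ satisfy
$$\mathbb E\langle g,A_s\rangle\ \ge\ \mathrm{opt}_{m,s}(g)-\lceil m/t\rceil\Big(\sqrt{\delta\,\mathrm{Inf}(g)}+3\beta\Big)-\beta .$$

*Proof.* We induct on $j=\lceil m/t\rceil$. The case $j=0$ follows from the sample size.

Let $T$ be an optimal tree that repeats no feature on a path, and cut it at depth $t'$. Each leaf of the top part is a restriction $\rho$, below which $T$ has a subtree $T_\rho$ of size $s_\rho$.

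Fix $\rho$. Each $\omega_a$ extends $\rho$ with probability $(\delta/2)^{|\rho|}$, so one of them does with probability at least $1-\beta$. Given this event, the first such restriction is distributed as $\rho\omega$, where $\omega\sim\mathcal R_\delta$ acts on the remaining features. Let $B_\rho$ be the size-$s_\rho$ output of the corresponding recursive call.

Restricting $T_\rho$ by $\omega$ increases neither its depth nor its size, so
$$\mathbb E_\omega\,\mathrm{opt}_{m-t',s_\rho}(g_{\rho\omega})\ge\langle g_\rho,T_\rho\rangle.$$
The inductive hypothesis and Jensen's inequality then give
$$\mathbb E\langle g_{\rho\omega},B_\rho\rangle\ge\langle g_\rho,T_\rho\rangle-(j-1)\Big(\sqrt{\delta\,\mathrm{Inf}(g_\rho)}+3\beta\Big)-\beta .$$

We next compare $g_{\rho\omega}$ with $g_\rho$. Let $W$ be the set of features fixed by $\omega$, and let $\bar g$ be $g_\rho$ averaged over these features. The tree $B_\rho$ does not query $W$, so $\langle g_\rho,B_\rho\rangle=\langle\bar g,B_\rho\rangle$. Moreover,
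$$\mathbb E_\omega\|g_{\rho\omega}-\bar g\|_2^2=\sum_A\Pr[A\cap W\neq\emptyset]\,\hat g_\rho(A)^2\le\delta\,\mathrm{Inf}(g_\rho).$$
By Cauchy–Schwarz, using $B_\rho$ for $g_\rho$ loses at most a further $\sqrt{\delta\,\mathrm{Inf}(g_\rho)}$ in expectation.

Form a candidate by placing $B_\rho$ at each $\rho$, or a constant if no $\omega_a$ extends $\rho$. Its size is at most $s$. The constants cost at most $2\beta$ in expectation, and the empirical choice in Step 3 costs at most $\beta$. Averaging over $\rho$ and using $\mathbb E_\rho\sqrt{\mathrm{Inf}(g_\rho)}\le\sqrt{\mathrm{Inf}(g)}$ completes the induction. ∎

**The relevant features.** To afford a large $t$ in (1), we first reduce the number of features to one that is linear in $h$. Let
$$I_i=\sum_{A\ni i}(1-\eta)^{|A|}\hat f(A)^2,\qquad \tau=\frac{\varepsilon^2}{h}\,(\eta\varepsilon^2)^{2/\eta}.$$
Note that $\sum_iI_i\le1/\eta$.

**Lemma 2 (Few features matter).** Let $g=N_\eta f$, let $U$ contain every $i$ with $I_i\ge\tau$, and let $g^U=\mathbb E[g\mid x_U]$. Every depth-$h$ tree $T$ satisfies $|\langle g-g^U,T\rangle|\le2\varepsilon$.

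*Proof.* Reveal $x_U$, and then reveal the other features that $T$ queries, in order. The conditional expectations of $g$ form a martingale that starts at $g^U$ and ends at some $G$. Since $T(x)$ is determined at the end, $|\langle g-g^U,T\rangle|\le\|G-g^U\|_2$.

Revealing $x_i$ under a restriction $\pi$ changes the martingale by $\pm\mathbb E[D_ig\mid\pi]$. Let $\theta=\varepsilon^2/h$. By orthogonality of increments and Jensen's inequality,
$$\|G-g^U\|_2^2\le\sum_{i\notin U}\mathbb E\big[\mathbf 1[T\text{ queries }i]\,(D_ig)^2\big]\le h\theta+\theta^{-\eta/2}\sum_{i\notin U}\mathbb E|D_ig|^{2+\eta}.$$
The second inequality splits according to whether $(D_ig)^2\le\theta$.

Since $\sqrt{1-\eta}\le1/\sqrt{1+\eta}$, the $(2,2+\eta)$-hypercontractive inequality gives $\|D_ig\|_{2+\eta}^2\le I_i$. The right-hand side is thus at most $\varepsilon^2+(\tau/\theta)^{\eta/2}/\eta=2\varepsilon^2$. ∎

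### 3.3 Proof of Theorem 1

It suffices to lose $O(\varepsilon)$ and then rescale $\varepsilon$. Let $g=N_\eta f$ and set
$$t=\lceil\eta h\rceil,\quad j=\lceil h/t\rceil,\quad\beta=\varepsilon/j,\quad\delta=\eta\beta^2,\quad b=\lceil(2/\delta)^t\ln(1/\beta)\rceil .$$
Then $j\le\min(h,2/\eta)$ and $tj\le2h$, so $b^j=(1/\eta\varepsilon)^{O(h)}$.

If $\eta h\le1$, run Share$(g,h)$. Here $t=1$, so (1) is within the claimed bound.

If $\eta h>1$, first estimate each $I_i=(1-\eta)\langle D_if,N_\eta D_if\rangle$ to within $\tau/4$. This takes $\mathrm{poly}(d,1/\tau)$ time, which is within the bound because $1/\eta<h$. Let $U$ consist of the features with estimate at least $3\tau/4$. It satisfies the hypothesis of Lemma 2, and
$$n:=|U|\le 2/(\eta\tau)=h\cdot(1/\eta\varepsilon)^{O(1/\eta)}.$$
Run Share$(g^U,h)$. Since $\eta h\le t\le2\eta h$, we have $(2en/t)^t=(1/\eta\varepsilon)^{O(h)}$.

A query to $g$ or $g^U$ is simulated by filling in any missing features at random, adding noise, and querying $\mathcal D$. Both functions have total influence at most $1/\eta$. Lemma 2 gives $\mathrm{opt}_{h,s}(g^U)\ge\mathrm{opt}_{h,s}(g)-2\varepsilon$, and a tree on $U$ has the same correlation with $g$ as with $g^U$. By Lemma 1 and Markov's inequality, with probability $0.98$ the output $A=A_s$ satisfies
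$$\langle N_\eta f,A\rangle\ge\mathrm{opt}_{h,s}(N_\eta f)-O(\varepsilon).$$

It remains to remove the noise on the left. For $\omega\sim\mathcal R_\eta$ we have $\mathbb E\langle f,A_\omega\rangle=\langle N_\eta f,A\rangle$. A random variable in $[-1,1]$ is at least its mean minus $\varepsilon$ with probability at least $\varepsilon/3$. So we draw $O(1/\varepsilon)$ restrictions and return the $A_\omega$ that does best on $\mathrm{poly}(1/\varepsilon)$ random examples. ∎

Theorem 2 and Corollary 1 are proved in Appendix A.

## 4 A tight lower bound on the cost of choices

**Intuition for the proof of Theorem 3.** We make one path of length $h$ encode an assignment to $\Omega(h\log Q)$ variables, where $Q=(1/\eta)^{\Omega(1)}$. The path selects $n=\Theta(h)$ vertices of a regular graph. It then learns a random set of edges, which it must cover. Its early selection is most useful when it is an independent set, and an independent set of size $n$ encodes a satisfying assignment.

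The difficulty is that each early vertex is only rarely useful, so the tree would prefer to wait until it sees the edges. We prevent this with a proof of work. A small random fraction of the vertices are *active*. Before learning the edges, the tree must commit to lists of active vertices, and it can find enough of them only by examining about $n$ vertices. It commits through its choice among the many ways of covering an auxiliary graph. A few of the lists are then audited, and an assignment tester makes a false list expensive to repair.

### 4.1 Description of the target

Fix a gap instance $\varphi$ with $m$ clauses. We may assume that each variable occurs $O(1)$ times [PY91].

Let $Q=3^\ell$ be at least a large absolute constant and at most $m^{1/C}$, for a large absolute constant $C$. All implied constants and exponents are absolute. We will have $n=\Theta(m/\ell)$. An event is *overwhelmingly likely* if it fails with probability at most $\exp(-n/\mathrm{poly}(Q))$. Set
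$$\xi=nQ^{-7},\qquad\kappa=Q^{-6},\qquad J=Q^8,\qquad L=Q^{21}.$$
Our counting errors will be $O(\xi)$, and the gap will be $\Omega(\kappa n)=\Omega(Q\xi)$.

**The graph.** Divide the clauses into $\lceil m/\ell\rceil$ groups of at most $\ell$. Each group has a *cloud* of at most $Q$ vertices, one for each consistent choice of a literal from each of its clauses. If a cloud is empty, we reject $\varphi$ outright. Join two vertices if they share a cloud or contain contradictory literals. The degrees are $O(\ell Q)\le Q^2$.

Add $\mathrm{poly}(Q)$ isolated one-vertex clouds to meet the divisibility condition below. Then add loops, viewed as one-vertex edges, until every vertex lies in exactly $Q^2$ edges. Let $n$ be the number of clouds, $P$ the vertex set, and $E$ the edge set. For $S\subseteq P$, let $e(S)$ count the non-loop edges inside $S$. The set $E_S$ of edges that miss $S$ has size
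$$|E_S|=|E|-Q^2|S|+e(S).\tag2$$

In the yes case there is a set $S^*$ with one vertex per cloud and $e(S^*)=0$. In the no case every independent set has size at most $(1-\gamma)n$, for an absolute constant $\gamma>0$. Hence
$$e(S)\ge|S|-(1-\gamma)n\quad\text{for all }S.\tag3$$

**Gadgets.** A *message* consists of $J$ lists, each of $L$ names of $Q$ bits. Fix an explicit binary linear code for messages with constant relative distance and length $r=O(JLQ)$.

For $j\in[J]$ and a set $A$ of between $L$ and $4QL$ names, let $C_{j,A}$ be a circuit that accepts exactly the codewords whose $j$th list consists of $L$ distinct members of $A$. These circuits are satisfiable and have size $\mathrm{poly}(Q)$. Let $C_\top$ accept every string.

A *cover* of a hypergraph is a set of vertices that meets every edge. A *gadget* has $10W$ private vertices and $2r$ bundles $X_{i,0},X_{i,1}$ ($i\in[r]$) of $W/r$ vertices each. For $a\in\{0,1\}^r$, write $X_a=\bigcup_iX_{i,a_i}$.

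**Lemma 3 (Commitments).** There are a constant $\gamma_1>0$ and a multiple $W$ of $r$, with $Q^{36}\le W\le\mathrm{poly}(Q)$, for which the following holds. For each circuit $C'$ above, we can efficiently build a hypergraph $H(C')$ on a gadget. Its edges are distinct, have size at most three, and each contain a private vertex. Furthermore:

1. If $C'(a)=1$, some cover of size $6W$ contains $X_a$.
2. For every $a$, every cover containing $X_a$ has size at least $6W$.
3. If $C'$ rejects a codeword nearest to $a$, every cover containing $X_a$ has size at least $(6+\gamma_1)W$.

**Features.** Every vertex in the construction has its own $w=\lceil2\log_2W\rceil$ features. It is *active* if they all equal $1$, which happens with probability $p=2^{-w}\le W^{-2}$. A restriction *settles* a vertex if it determines whether the vertex is active. An edge is *open* if it has no settled vertex. For a hypergraph $H$, let $Z(H)$ be the number of edges whose vertices are all active.

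**Parts and blocks.** Group the clouds into *parts* of $n_0=(1+Q^{-7})L/p$ clouds, and the parts into *blocks* of $J$ parts. Name the vertices within each part by distinct $Q$-bit strings.

A part is *regular* if it has between $L$ and $4QL$ active vertices. By Chebyshev's inequality, a given set of $n_0$ vertices has fewer than $L$ active ones with probability at most $2Q^{-7}$. Likewise, a part has more than $4QL$ active vertices with probability at most $Q^{-7}$. By Hoeffding's inequality, it is overwhelmingly likely that the irregular parts contain $O(\xi)$ clouds in total.

Give each block $R=\lceil2Jn_0/(\gamma_1W)\rceil$ disjoint gadgets. The total number $\Gamma$ of gadgets satisfies $\Gamma W=\Theta(n)$. Let $X$ be the union of all their bundles. Let $H_0$ be the graph on $X$ that completely joins $X_{i,0}$ to $X_{i,1}$, for every $i$ and in every gadget. In each gadget, a cover of $H_0$ must contain $X_a$ for some $a$.

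**Challenges.** A *challenge* $\mu$ specifies one *audited* part in each block and a set $F_\mu\subseteq E$ of disjoint edges. It audits at most $nQ/J=\xi$ vertices.

**Lemma 4 (Challenges are typical).** For some even $M$ with $Q\le M\le\mathrm{poly}(Q)$, we can efficiently sample $M$ challenges so that the following holds with probability $1-o(1)$. For every set $\mathcal B$ of parts and every $E'\subseteq E$, all but $M/Q$ of the challenges satisfy
$$Jn_0\cdot\#\{\text{audited parts in }\mathcal B\}=n_0|\mathcal B|\pm\xi,\qquad|F_\mu\cap E'|=\kappa|E'|\pm5\xi.\tag4$$

Fix such challenges and index them by $\mathbb Z_M$. Give each one its own $n_1$ new vertices, called *markers*. The hypergraph $H^\mu$ consists of:

- the edges $F_\mu$;
- a one-vertex edge for each marker of $\mu$;
- a copy of $H(C_{j,A})$ on each gadget, where $j$ is the audited part of the gadget's block and $A$ names the active vertices of that part. If the part is irregular, we use $H(C_\top)$.

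Thus $H^\mu$ depends on $x$ only through the audited vertices. All these hypergraphs have maximum degree at most $D=(12W)^2$.

**The target.** Let $\zeta=1/(QM^2)$. The next lemma says that a count with many open edges is unpredictable at a fine scale $\Delta$.

**Lemma 5 (Open edges hide the count).** There is an efficiently computable integer $\Delta\ge\sqrt n/\mathrm{poly}(Q)$ with the following property. Let $H$ be a fixed hypergraph with edges of size at most three and maximum degree at most $D$. Suppose a restriction $\pi$ leaves at least $\xi/2$ edges open. Let $Y$ be a possibly empty set of vertices that contains no edge of $H$.

Draw $x$ consistent with $\pi$ and condition on the features of $Y$. It is overwhelmingly likely that, for every arc of $\mathbb R/M\mathbb Z$, the conditional probability that $Z(H)/\Delta$ lies in the arc is its length divided by $M$, up to $O(\zeta)$.

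We define
$$\mu(x)=\lfloor Z(H_0)/\Delta\rfloor\bmod M,\qquad f(x)=(-1)^{\lfloor Z(H^{\mu(x)})/\Delta\rfloor}.$$
A circuit for $f$ can be built in time $\mathrm{poly}(m)$. Since $\mu(x)$ depends only on $X$, Lemma 5 with $Y=\emptyset$ gives the following.

> **(∗)** Suppose $\pi$ leaves at least $\xi/2$ edges of $H_0$ open. Conditioned on $\pi$ and on all features outside $X$, each value of $\mu(x)$ has probability at most $2/M$.

**The depth budget.** Let
$$K=n+6W\Gamma+\kappa(|E|-Q^2n)+n_1 .$$
Let $h$ be any integer with $C_1m\le h\ell\le4C_1m$, where $C_1$ is a large constant. Choose $n_1$ so that $h/2-K\in[C_2\xi,C_2\xi+1)$, where the constant $C_2$ is fixed in the proof of Lemma 7. For large $C_1$ and $Q$, we have $n\le n_1=O(n)$.

### 4.2 Proof of Theorem 3

We need one more auxiliary lemma. Its proof, and those of Lemmas 3–5, are in Appendix B.

**Lemma 6 (The cost of settling vertices).** Fix a vertex set $V$ and a tree of depth $O(n)$ that repeats no feature on a path. The following are overwhelmingly likely on a random input.

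1. If the tree settles $v$ vertices of $V$, at most $p(v+\xi)$ of them are active.
2. If the tree makes $q$ queries, it sees $q/2\pm\xi$ zeros and settles at most $q/2+O(\xi)$ vertices.

**Lemma 7 (Some tree succeeds).** In the yes case, some depth-$h$ tree has accuracy $1-O(1/Q)$.

*Proof.* Our tree settles a vertex by reading its features until it sees a zero or has read them all. Whenever it finds an active vertex in a gadget, it settles the whole gadget. It proceeds as follows.

1. It settles $S^*$. For each part, it lists $L$ of the active vertices found there. If there are fewer than $L$, the part is *deficient* and its list is arbitrary.
2. For each block, it encodes the block's lists as a codeword $a$ and settles $X_a$ in each of the block's gadgets. This determines $Z(H_0)$, and hence $\mu=\mu(x)$.
3. It settles the audited vertices, which determines $H^\mu$. It also settles the markers of $\mu$.
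4. It settles one vertex of each edge in $F_\mu\cap E_{S^*}$. It then fully settles each edge of $F_\mu$ that has a vertex known to be active.
5. In each gadget whose circuit accepts $a$, it settles the cover from Lemma 3(1). It settles the other gadgets entirely.

Every edge of $H^\mu$ is now fully settled or has a vertex known to be inactive. So the tree knows $f(x)$.

By (∗), with probability $1-O(1/Q)$ the estimates (4) hold for $E_{S^*}$ and the set of deficient parts. Then, by (2), the set $S^*$, the gadget covers, the markers, and one vertex per edge of $F_\mu\cap E_{S^*}$ amount to at most $K+5\xi$ vertices.

The remaining settled vertices are of four kinds. Up to events that Hoeffding's inequality makes overwhelmingly unlikely, each kind contributes $O(\xi)$:

- There are at most $\xi$ audited vertices.
- Gadgets with an active vertex contain at most $(12W)^2p\Gamma=O(n/W)$ vertices in expectation.
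- The extra vertices in Step 4 are no more numerous than the active vertices of $P$, whose expected number is at most $pQn$.
- Deficient parts contain $O(\xi)$ clouds. A circuit rejects $a$ only if the audited part is deficient, and each block has $O(Jn_0)$ gadget vertices. By (4), the rejecting gadgets contain $O(\xi)$ vertices.

For large $C_2$, the tree therefore settles fewer than $h/2-\xi$ vertices with probability $1-O(1/Q)$. Truncate it at depth $h$. Every zero it reads settles a new vertex, so by Lemma 6(2) it finishes before the truncation with probability $1-O(1/Q)$. ∎

**Lemma 8 (Every tree fails).** In the no case, every tree $T$ of size at most $2^h$ has accuracy at most $\frac12+O(1/Q)$.

*Proof.* Remove repeated queries and truncate $T$ at depth $h+\lceil\xi\rceil$. This changes its output with probability at most $2^{-\xi}$. The main step is the following claim.

> **Claim.** With probability $1-O(1/Q)$, at least $\xi/2$ edges of $H^{\mu(x)}$ have no vertex that is audited or settled by $T$.

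Let $\pi$ be the first node on the path of $x$ at which fewer than $\xi$ edges of $H_0$ are open, or the leaf if there is no such node. A query settles at most one vertex, so at least $\xi-D\ge\xi/2$ edges are open at $\pi$. Thus (∗) applies to $\pi$.

Suppose first that $\pi$ is a leaf. It settles $O(n)$ vertices, so only $O(1)$ challenges have more than half of their markers settled. By (∗), the markers give the event in the claim with conditional probability $1-O(1/M)$. We now consider the paths on which $\pi$ is not a leaf.

*The commitment.* Add fewer than $\xi$ vertices to those settled at $\pi$ to obtain a cover $B_0$ of $H_0$. In each gadget, choose $a$ with $X_a\subseteq B_0$ and decode a codeword nearest to $a$. Let $\Lambda\subseteq P$ be the set of all vertices named in the resulting lists. Then $|\Lambda|\le\Gamma JL=O(\xi)$. Let $S$ be the set of vertices of $P$ settled at $\pi$. We make all these choices as functions of $\pi$.

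*The proof of work.* Call a part *solved* if $\Lambda$ contains at least $L$ of its active vertices. Apply Lemma 6(1), with $V=P$, to the tree that follows $T$ up to $\pi$ and then settles $\Lambda$. It is overwhelmingly likely that
$$L\cdot\#\{\text{solved parts}\}\le p\,(|S|+|\Lambda|+\xi).$$
By the definition of $n_0$, the solved parts then contain at most $|S|+O(\xi)$ clouds. Let $\mathcal B$ be the set of parts that are regular and unsolved, and put $z=|S|-n$. It is therefore overwhelmingly likely that
$$n_0|\mathcal B|\ge\max(-z,0)-O(\xi).\tag5$$
The sets $\mathcal B$ and $E_S$ are determined by $\pi$ and the features of $P$. By (∗), they satisfy (4) for $\mu=\mu(x)$ with probability $1-O(1/Q)$.

*The cost of finishing.* Assume (4) and (5), and let $B\supseteq B_0$ be any cover of $H^\mu$. We count its vertices in three disjoint sets.

- It contains all $n_1$ markers of $\mu$.
- The edges of $F_\mu$ are disjoint, so $|B\cap P|\ge|S|+\kappa|E_S|-5\xi$.
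- It has at least $6W$ vertices in each gadget. If a block's audited part lies in $\mathcal B$, the block's circuit rejects the decoded codeword in each of its $R$ gadgets. By Lemma 3(3), that block costs at least $\gamma_1WR\ge2Jn_0$ additional vertices. By (4), these extra costs total at least $2n_0|\mathcal B|-2\xi$.

Adding these bounds and using (2), (3), and (5),
$$\begin{aligned}|B|-K&\ \ge\ (1-\kappa Q^2)z+\kappa(z+\gamma n)+2\max(-z,0)-O(\xi)\\&\ \ge\ \gamma Q\xi-O(\xi).\end{aligned}\tag6$$
The last step uses $0\le1-\kappa Q^2+\kappa\le1$ and $\kappa n=Q\xi$.

On the other hand, by Lemma 6(2) it is overwhelmingly likely that $T$ settles at most $K+O(\xi)$ vertices. Adding $B_0$ and the audited vertices contributes at most $2\xi$ more. If fewer than $\xi/2$ edges of $H^\mu$ missed this set, it would extend to a cover of size $K+O(\xi)$. For large $Q$ this contradicts (6), which proves the claim.

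*From the claim to accuracy.* Fix a challenge $\mu$. Reveal the leaf of $T$, then the features of the vertices audited by $\mu$, and finally the features of $X$. The first two stages determine $T(x)$ and $H^\mu$. The third determines whether $\mu(x)=\mu$.

No edge of $H^\mu$ lies inside $X$. So if at least $\xi/2$ of its edges are open after two stages, Lemma 5 applies with $Y=X$. Summing over $M/2$ unit arcs, it is overwhelmingly likely that $(-1)^{\lfloor Z(H^\mu)/\Delta\rfloor}$ has conditional mean $O(M\zeta)$ in absolute value after the third stage.

Now sum $\mathbb E[fT\cdot\mathbf 1[\mu(x)=\mu]]$ over $\mu$. The failures of the claim contribute $O(1/Q)$ in total. The remaining inputs contribute $O(M\zeta)+M\exp(-n/\mathrm{poly}(Q))$. Hence $\langle f,T\rangle\le O(1/Q)$. ∎

**Lemma 9 (The target is stable).** If $\eta\le Q^{-C}$, then $\mathrm{NS}_\eta(f)=O(1/Q)$.

*Proof.* Let $Z$ be any of the $M+1$ functions $Z(H_0)$ and $Z(H^\mu)$. It depends on $n\cdot\mathrm{poly}(Q)$ features. Changing one feature affects at most one marker, one edge of $F_\mu$, and the gadgets of one block, so it changes $Z$ by at most $\mathrm{poly}(Q)$. For large $C$,
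$$\mathbb E(Z(x)-Z(\tilde x))^2\le2\eta\,\mathrm{Inf}(Z)\le\eta n\cdot\mathrm{poly}(Q)\le\zeta^3\Delta^2 .$$
Thus noise moves $Z/\Delta$ by more than $\zeta$ with probability at most $\zeta$.

By Lemma 5, $Z/\Delta$ lies within $\zeta$ of an integer with probability $O(M\zeta)$. For $H^\mu$, we apply the lemma after fixing the audited vertices, which leaves the marker edges open. So with probability $1-O(M^2\zeta)=1-O(1/Q)$, none of the $M+1$ integer parts changes, and neither does $f$. ∎

*Proof of Theorem 3.* Let $\ell(h)=\lfloor\log_3(1/\eta(h))/(2C)\rfloor$. Given $\varphi$ with $m$ large, take the least $h$ with $h\ell(h)\ge C_1m$. The assumptions on $\eta$ give $h\ell(h)\le4C_1m$. With $Q=3^{\ell(h)}$, we have $Q\le h^{1/(2C)}\le m^{1/C}$ and $\eta\le Q^{-C}$.

If $\eta^*$ is small enough, the $O(1/Q)$ terms in Lemmas 7–9 are at most $\varepsilon$. A distinguisher as in the theorem would then decide the gap instance in time
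$$\mathrm{poly}(m)+(1/\eta)^{ch}=2^{O(cm)}.$$
For a small absolute constant $c$, this contradicts randomized Gap-ETH. ∎

## 5 Conclusion

Candidate splits can share their recursive calls. With uniform features and constant error, the cost of competing with every depth-$h$ tree that tolerates noise of rate $\eta$ is $(1/\eta)^{\Theta(h)}$. The upper bound is unconditional, and the lower bound assumes randomized Gap-ETH.

Our hard targets are close to trees without being trees, and they are not monotone. We do not prove a tight bound under either restriction, or for learners that may return much larger trees. On the practical side, we have not evaluated Share experimentally. It would be interesting to know whether reusing subtrees across candidate splits makes large values of $k$ affordable on real datasets.

## A Proofs deferred from Section 3

**Proof of Theorem 2.** Define $\eta'\ge\eta/2$ by $(1-\eta')^2=1-\eta$, and let $g=N_{\eta'}f$. We will construct an explicit $[-1,1]$-valued function $\tilde f$ such that
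$$|\langle g-\tilde f,T\rangle|=O(\varepsilon)\quad\text{for every depth-}h\text{ tree }T.\tag7$$

This suffices. The function $N_{\eta'}T$ is an average of depth-$h$ trees, so $\langle N_{\eta'}\tilde f,T\rangle=\langle N_\eta f,T\rangle\pm O(\varepsilon)$. Apply Theorem 1 to $\tilde f$ with rate $\eta'$, answering its queries ourselves. By (7), the resulting tree $A$ satisfies $\langle N_{\eta'}f,A\rangle\ge\mathrm{opt}_{h,s}(N_\eta f)-O(\varepsilon)$. The last step of Section 3.3 then removes the noise using only random examples.

The Fourier weight of $g$ above degree $r=\lceil\ln(1/\varepsilon)/\eta'\rceil$ is at most $\varepsilon^2$. For any set $U$ of features, we can therefore approximate $g^U$ to $L^2$ error $O(\varepsilon)$ by estimating its coefficients up to degree $r$, as in [LMN93]. This takes time $\mathrm{poly}(d,(|U|+1)^r,1/\varepsilon)$. Let $\tilde f$ be the approximation clipped to $[-1,1]$. Taking $U=[d]$ proves the statement for arbitrary $\mathcal D$.

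Now let $f$ be monotone, and put $u=1/(\eta\varepsilon)$. Define $I_i$ and $\tau$ as in Section 3.2, with rate $\eta'$. Since $0\le D_if\le1$, we have $I_i\le\mathbb E(D_if)^2\le\hat f(\{i\})$. By estimating these coefficients and using Parseval's identity, we find a set $U$ of size at most $4/\tau^2$ to which Lemma 2 applies. This gives (7). Also $r\log(|U|+1)=O(u^3+u\log h)$, which is $O(h)$ if $u\le h^{1/3}$.

If $u>h^{1/3}$, we can afford time $(h/\varepsilon)^{O(h)}$ and use the pruning lemma [BLQT21, Theorem 5]. For monotone $f$, it says that any depth-$h$ tree can be pruned so that each node $\pi$ queries a feature with $\hat f_\pi(\{i\})\ge\varepsilon/h$. The pruning increases neither depth nor size, and it loses at most $\varepsilon$ in correlation. Each node has $O(h^2/\varepsilon^2)$ such features, and they can be found from random examples. Searching over them and over the size budgets takes time $\mathrm{poly}(d)\cdot(h/\varepsilon)^{O(h)}$. ∎

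**Proof of Corollary 1.** For item 1, we have $\mathrm{acc}_\eta(T)\ge\mathrm{acc}(T)-\mathrm{NS}_\eta(T)$ and $\mathrm{NS}_\eta(T)\le\eta I$. Truncating a size-$s$ tree at depth $h=\lceil\log_2(s/\varepsilon)\rceil$ changes $\mathrm{acc}_\eta$ by at most $\varepsilon$. Take $\eta=\varepsilon/I$ and rescale $\varepsilon$.

For the other items, $|\mathrm{acc}_\eta(T)-\mathrm{acc}(T)|\le\frac12\|f-N_\eta f\|_1$ for every $T$. For a halfspace this equals $\mathrm{NS}_\eta(f)$, which is $O(\sqrt\eta)$ by Peres's theorem [OD14, §5.5]. Take $\eta=\Theta(\varepsilon^2)$. In item 3, $f=N_{\eta_0}f_0$ for some $[-1,1]$-valued $f_0$, so
$$\|f-N_\eta f\|_2\le\max_j\ \eta j(1-\eta_0)^j\le\eta/\eta_0.$$
Take $\eta=\eta_0\varepsilon$. ∎

## B Proofs deferred from Section 4

We use assignment testers in the following standard form. Here $\mathrm{dist}(a,C')$ is the relative Hamming distance from $a$ to the nearest input accepted by $C'$.

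**Fact ([BGH+06, DR06, Din07]).** There are a constant $\gamma_2>0$ and a polynomial-time map from satisfiable circuits $C'$ to 3-CNFs $\Phi(a',y)$ with two properties. If $C'(a')=1$, some $y$ satisfies $\Phi(a',y)$. Every assignment $(a',y)$ violates at least a $\gamma_2\,\mathrm{dist}(a',C')$ fraction of the clauses.

**Proof of Lemma 3.** Let $\Phi$ be the formula for $C'$. Let $m_\Phi$ be its number of clauses, and let $\deg(v)$ count the clauses containing the variable $v$. Choose $W$ to be at least the number of variables of every such formula.

For each variable $v$ of $\Phi$, create two private bundles, one for each literal. Their common size is $\lceil W\deg(v)/m_\Phi\rceil$, plus $W/r$ if $v$ is one of the inputs $a'_i$. These sizes sum over the variables to at most $3W+W+W=5W$. Add one-vertex edges on unused private vertices to bring the total to exactly $5W$. We regard $X_{i,1}$ and $X_{i,0}$ as the bundles of the two literals of a further variable $a_i$.

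Consider the clauses of $\Phi$, the clause $v\vee\neg v$ for each variable of $\Phi$, and the two clauses expressing $a_i=a'_i$ for each $i$. For each clause, add every edge that takes one vertex from the bundle of each of its literals. A set covers these edges exactly when it contains one of those bundles entirely.

For item 1, set $a'=a$, extend it to a satisfying assignment, and take the bundles of the true literals together with the one-vertex edges. Item 2 follows from the clauses $v\vee\neg v$ and the one-vertex edges.

For item 3, let $B\supseteq X_a$ be a cover of size $(6+\alpha)W$. Call a variable *doubled* if $B$ contains both of its bundles. The bundle sizes of the doubled variables sum to at most $\alpha W$. Give each variable of $\Phi$ a value whose bundle lies in $B$. Every violated clause then contains a doubled variable. By the choice of sizes, at most an $\alpha$ fraction of the clauses of $\Phi$ are violated, and $a'$ differs from $a$ in at most an $\alpha$ fraction of positions. Hence
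$$\mathrm{dist}(a,C')\le\alpha(1+1/\gamma_2).$$
If $C'$ rejects a codeword nearest to $a$, then $C'\neq C_\top$, so $C'$ accepts only other codewords. Thus $\mathrm{dist}(a,C')$ is at least half the relative distance of the code, and $\alpha=\Omega(1)$. ∎

**Proof of Lemma 4.** Sample the challenges independently. In each block, audit a uniformly random part. Include each edge with probability $\kappa$, and then delete every included edge that meets another.

The expected number of intersecting pairs is at most $\kappa^2\cdot nQ\cdot Q^4=\xi$. Each edge belongs to at most $2Q^2$ pairs. By McDiarmid's inequality, it is overwhelmingly likely that at most $4\xi$ edges are deleted. Together with Hoeffding's inequality, this shows that for fixed $\mathcal B$ and $E'$, one challenge violates (4) with probability at most $\alpha=\exp(-n/\mathrm{poly}(Q))$. This bound does not depend on $M$.

The probability that at least $M/Q$ challenges violate (4) is at most $2^M\alpha^{M/Q}$. There are at most $2^{n+nQ^3}$ pairs $(\mathcal B,E')$. A sufficiently large $M=\mathrm{poly}(Q)$ therefore allows a union bound. ∎

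**Proof of Lemma 5.** Set
$$\nu=\frac{p^2\xi}{40D^2},\qquad\sigma_0^2=\frac{\nu p^3}8,\qquad\Delta=\lfloor\zeta\sigma_0/M\rfloor.$$
Then $\sigma_0\ge\sqrt n/\mathrm{poly}(Q)$. For large $C$, we have $\sigma_0\ge D/\zeta^3$.

Greedily choose at least $\xi/(20D^2)$ open edges so that no edge of $H$ meets two of them. Under $\pi$ the vertices are independent, and each unsettled vertex is active with probability between $p$ and $\frac12$. A chosen edge *survives* if all its vertices in $Y$ are active. These events are independent and have probability at least $p^2$. So it is overwhelmingly likely that at least $\nu$ edges survive.

Condition on such an outcome, and also on all vertices outside the surviving edges. Then $Z(H)$ is a constant plus $\sum_eZ_e$, where $Z_e\in[0,3D]$ counts the fully active edges that meet the surviving edge $e$. The $Z_e$ are independent.

Each $e$ has between one and three vertices outside $Y$. The value of $Z_e$ is at least one larger when these are all active than when none is. The two events have probabilities at least $p^3$ and $\frac18$, so $\mathrm{Var}(Z_e)\ge p^3/8$. The standard deviation $\sigma$ of $Z(H)$ is therefore at least $\sigma_0$.

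By the Berry–Esseen theorem, $Z(H)$ and the Gaussian with the same mean and variance differ by $O(D/\sigma)$ on each interval. An arc corresponds to a union of intervals with period $\Delta M$. By Chebyshev's inequality, we lose $O(\zeta^2)$ by keeping only the $O(\sigma/(\zeta\Delta M))$ intervals within $\sigma/\zeta$ of the mean. The total error on these intervals is $O(D/(\zeta\Delta M))=O(\zeta)$.

Finally, the Gaussian density is unimodal with maximum $O(1/\sigma)$. Its reduction modulo $\Delta M$ is therefore within total variation distance $O(\Delta M/\sigma)=O(\zeta)$ of uniform. ∎

**Proof of Lemma 6.** As the tree runs, the sum
$$\sum_{u\in V}\big(\Pr[u\text{ is active}\mid\text{answers so far}]-p\big)$$
is a martingale that starts at zero and has increments at most $1$ in absolute value. By Azuma's inequality, it is overwhelmingly likely to end at most $p\xi$. An unsettled vertex contributes at least $0$. A settled vertex contributes $1-p$ if it is active and $-p$ otherwise. This gives item 1.

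The number of zeros minus half the number of queries is also a martingale with bounded increments, which gives the first part of item 2. Each vertex settled as inactive accounts for a distinct zero. By item 1 applied to the set of all vertices, the number settled as active is $O(pn)=O(\xi)$. ∎
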